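# A SHORT PROOF OF A CORRECTED GLOBAL CONVERGENCE THEOREM FOR THE HYBEQ ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem for El Hallabi's hybrid algorithm for equality constrained minimization, in a corrected form. The data are continuously differentiable, and no rank condition is imposed. We assume that the iterates, multipliers and trial multipliers are bounded, that the Hessian approximations are bounded along the step components and the tangential Cauchy direction, and that the normal component is bounded by a multiple of the gradient of the squared infeasibility. Then the constraint violation and the reduced gradient tend to zero along a common subsequence.

Counterexamples show that two of these bounds, used only tacitly in the original proof, cannot be omitted. They also show that the original claims of a bounded penalty parameter and of a Karush-Kuhn-Tucker accumulation point are false in general. The second claim is recovered under a constant rank condition, with uniformly well-conditioned null-space bases.

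**Key Words:** Augmented Lagrangian, Cauchy Decrease, Equality Constrained, Global Convergence, Linesearch, Trust-Region.

**AMS subject classification:** 65K05, 90C30, 90C55.

## 1. Introduction

In unconstrained minimization, a fixed fraction of the Cauchy decrease is enough to drive the gradient to zero along a subsequence (Powell [11]). Byrd [3] and Omojokun [9] carried the trust-region approach over to the problem

$$(EQCP)\equiv\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & h(x)=0,\end{cases}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, by splitting the step into a normal and a tangential component. The corresponding convergence statement is

$$\liminf_{k\to\infty}\ \big(\|h(x_k)\|+\|Z_k^T\nabla f(x_k)\|\big)=0,\tag{1.1}$$

where the columns of $Z_k$ span the null space of $\nabla h(x_k)^T$.

Dennis, El-Alem and Maciel [5] proved (1.1) for a class of such methods with linearly independent constraint gradients. El-Alem [6] removed the independence assumption and obtained a weaker form of stationarity. A related method with nonmonotone penalty parameters is due to Gomes, Maciel and Martínez [8]. For rank-deficient Jacobians and a nonsmooth merit function, we refer to Curtis, Nocedal and Wächter [4] and, in the stochastic case, to Berahas, Curtis, O'Neill and Robinson [2] and O'Neill and Tang [10].

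El Hallabi [7] combined the Byrd-Omojokun step with an augmented Lagrangian and a special multiplier rule in the algorithm $HYBEQ$. The main result, [7, Theorem 6.2], states that the iterates cannot stay away from stationarity. Its proof, the only one we know, passes through a chain of subsequence arguments and a lemma asserting that the penalty parameter is bounded.

That result needs correction in two respects.

1. The limit (1.1) is identified in [7] with the existence of a Karush-Kuhn-Tucker (KKT) accumulation point. The two are not equivalent. Under the hypotheses of [7], the KKT statement and the penalty lemma are both false (Example 7.1).
2. The proof in [7] uses bounds on the trial multipliers and on the curvature along the tangential Cauchy direction that are not among its listed hypotheses. Without either bound, even (1.1) can fail (Examples 7.2 and 7.3).

We prove (1.1) under the hypotheses of [7] with these two bounds made explicit. No rank condition or Lipschitz continuity is needed, and no result of [7] is used. The proof rests on one inequality, (5.2), which treats feasible, infeasible and rank-deficient iterates alike. It replaces the case distinctions and subsequence arguments of [7].

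Several ingredients are borrowed. The Cauchy estimates are Powell's [11]. The idea of bounding the penalty parameter only away from stationarity, by comparing the infeasibility with the radius, comes from [5], as does the bound on the product of parameter and radius in Section 6.2. Separate treatment of bounded and unbounded penalty parameters is standard [2], [4], [10]. The multiplier rule behind the term $-\varepsilon\|h_k\|$ in (5.2) is El Hallabi's.

Section 2 relates (1.1) to the KKT conditions. Sections 3 and 4 state the algorithm and the hypotheses. Section 5 contains the basic inequality and Section 6 the convergence theorem. The counterexamples are in Section 7, and Section 8 concludes.

## 2. Stationarity

In this section we fix notation and describe what (1.1) implies. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_p$ is an arbitrary fixed norm, and $a_+=\max(0,a)$. Let $l(x,\lambda)=f(x)+\lambda^Th(x)$. At an iterate $z_k=(x_k,\lambda_k)$ we write

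$$h_k=h(x_k),\qquad A_k=\nabla h(x_k)\in\mathbb R^{n\times m},\qquad g_k=\nabla_xl(z_k),\qquad v_k=A_kh_k .$$

The matrices $Z_k$ are uniformly bounded and satisfy $A_k^TZ_k=0$. We set

$$\pi_k=\|Z_k^T\nabla f(x_k)\|=\|Z_k^Tg_k\|,\qquad \sigma_k=\|h_k\|+\pi_k .$$

**DEFINITION 2.1.** *The iterates are bounded away from stationarity if $\liminf\sigma_k>0$.*

A point $x$ is a KKT point if $h(x)=0$ and $\nabla_xl(x,\lambda)=0$ for some $\lambda$. The following standard lemma links the two notions.

**LEMMA 2.1.** *Let $f$ and $h$ be continuously differentiable. Let the columns of $Z_k$ be a basis of the null space of $A_k^T$, with singular values bounded away from zero. Suppose that $x_k\to x_*$ and $\sigma_k\to0$ along a subsequence. Then $h(x_*)=0$ and, along that subsequence,*

$$\nabla f(x_k)+A_k\tilde\lambda_k\to0,\qquad\text{where }\tilde\lambda_k=-A_k^{\dagger}\nabla f(x_k).\tag{2.1}$$

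*If $\nabla h$ has constant rank near $x_*$, then $x_*$ is a KKT point.*

*Proof.* The vector in (2.1) is the projection of $\nabla f(x_k)$ on the range of $Z_k$, so its norm is $O(\pi_k)$. Under constant rank the pseudoinverses $A_k^\dagger$ converge, and we pass to the limit. □

Property (2.1) at a feasible limit is the approximate KKT condition. The weakest constraint qualification under which it implies the KKT conditions is identified in [1].

## 3. The hybrid algorithm

In this section we restate the algorithm of [7]. The constants satisfy $\tau_1,\tau_2\in(0,1]$, $\gamma_1,\gamma_2,\varepsilon,c_1\in(0,1)$, $0<c_3<c_4<1$ and $\rho>0$. Iteration $k$ starts with a symmetric matrix $B_k$ and a radius $\delta_k\in[\delta_{\min},\delta_{\max}]$, where $\delta_{\min}>0$. Nothing else about the radius update will be used.

**3.1. The search direction.** A trial direction for a radius $\delta$ is a pair $d=(s,\mu)$ with $s=u+y$. Put

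$$D(u)=\|h_k\|^2-\|h_k+A_k^Tu\|^2 .$$

The normal component $u$ is zero if $v_k=0$. It satisfies $\|u\|_p\le\tau_1\delta$ and

$$D(u)\ge\gamma_1\max\{D(-\alpha v_k):\ \alpha\ge0,\ \|\alpha v_k\|_p\le\tau_1\delta\}.\tag{3.1}$$

Next put

$$w=Z_k^T(g_k+B_ku),\qquad y^{sd}=-Z_kw,\qquad M(y)=(g_k+B_ku)^Ty+\tfrac12(y^TB_ky)_+ .$$

The tangential component $y$ satisfies $A_k^Ty=0$, $\|y\|_p\le\tau_2\delta$ and

$$M(y)\le\gamma_2\min\{M(\beta y^{sd}):\ \beta\ge0,\ \|\beta y^{sd}\|_p\le\tau_2\delta\}.\tag{3.2}$$

Since $M$ is the maximum of the linear and quadratic tangential models, this is condition (3.7) of [7]. When $y^{sd}=0$ it reads $M(y)\le0$. That requirement is left out of the description of the step in [7], but is assumed there in (5.13).

**3.2. Lagrange multiplier.** The rule is

$$\mu=-\varepsilon\,h_k/\|h_k\|\qquad\text{if}\quad\|v_k\|<\varepsilon\min(1,\|h_k\|).\tag{3.3}$$

Otherwise [7] takes a multiplier estimate from the tangential subproblem. We allow any choice in that case, subject to the hypotheses of Section 4.

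**3.3. Merit function and penalty parameter.** The merit function is $\Phi(z;r)=l(z)+r\|h(x)\|^2$. With $W_k=\begin{pmatrix}B_k&A_k\\A_k^T&0\end{pmatrix}$, define

$$Q=\nabla l(z_k)^Td+\tfrac12d^TW_kd,\qquad N=\nabla l(z_k)^Td+\tfrac12(d^TW_kd)_+\ \ge Q .$$

We write $D$ for $D(u)=D(s)$. For a penalty parameter $r$,

$$ared(d)=\Phi(z_k+d;r)-\Phi(z_k;r),\qquad pred(d)=Q-rD .$$

The parameter starts from $r_{-1}\ge\rho$. It is raised when necessary to

$$\hat r=\rho+2N_+/D\ \ \text{ if }v_k\ne0,\qquad \hat r=\rho\ \ \text{ if }v_k=0.\tag{3.4}$$

**3.4. Acceptance-rejection test.** Two procedures appear in [7], and we treat both.

*Linesearch form* (analyzed in [7, Sections 5 and 6]). Compute $d_k$ for the radius $\delta_k$ and set $r_k=\max(r_{k-1},\hat r_k)$. Starting from $t=1$, multiply $t$ by factors in $[c_3,c_4]$ until

$$ared(td_k)\le c_1P_k(t).\tag{3.5}$$

Here $P_k(t)$ is either $pred(td_k)$ or $\max\{pred(td_k),\,t\nabla\Phi(z_k;r_k)^Td_k\}$; both occur in [7]. With the accepted value $t_k$, set $z_{k+1}=z_k+t_kd_k$. Formula (3.4) is the one used in the proof of [7, Proposition 5.1].

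*Trust-region form* (described in [7, Section 3]). Starting from $\delta=\delta_k$, compute $d$ and $r=\max(r^-,\hat r)$. If $ared(d)\le c_1\,pred(d)$, set $z_{k+1}=z_k+d$ and $r_k=r$. Otherwise multiply $\delta$ by a factor in $[c_3,c_4]$ and repeat. Either $r^-$ is always $r_{k-1}$, or it is always the parameter of the preceding trial. In this form $Q$ may replace $N$ in (3.4), as in [7, (3.19)].

As in [7], we consider runs that generate an infinite sequence. We denote by $ared_k$ the actual change $\Phi(z_{k+1};r_k)-\Phi(z_k;r_k)$.

## 4. Hypotheses

The following are assumed for all iterations and all trial directions, with constants $\nu$ and $\kappa$.

**H.1)** $f$ and $h$ are continuously differentiable.

**H.2)** The iterates $x_k$, the multipliers $\lambda_k$ and the trial multipliers $\mu$ are bounded.

**H.3)** $\|B_kq\|\le\nu\|q\|$ for $q=u$, $q=y$ and $q=y^{sd}$.

**H.4)** $\|u\|\le\kappa\|v_k\|$.

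**REMARK 4.1.** These are Hypotheses GCH.1–5 and GCH.7 of [7], with the two additions mentioned in the introduction. The bound on $\mu$ is used in [7] in the proofs of Lemma 6.3 and Theorem 6.2. The bound along $y^{sd}$ is used there to obtain (6.20), and holds whenever $\{B_k\}$ is bounded. GCH.7 is stated along convergent subsequences, which by compactness is equivalent to H.4. We do not need GCH.6, which requires $\nabla h\neq0$ at accumulation points.

## 5. Descent properties

In this section we bound $D$ from below and $N$ from above.

**LEMMA 5.1.** *Assume H.1–4. There are constants $a,C>0$ such that every trial direction satisfies*

$$D\ge a\|v_k\|\min(\|v_k\|,\delta),\tag{5.1}$$

$$N\le-a\delta\pi_k^2-\varepsilon\|h_k\|+C\|v_k\|.\tag{5.2}$$

*Proof.* The quantities $h_k,A_k,g_k,u,y,\mu,w,y^{sd}$ are uniformly bounded. Hence, for a small enough constant $\theta>0$, the values $\alpha=\theta\min(1,\delta/\|v_k\|)$ and $\beta=\theta\delta$ are admissible in (3.1) and (3.2), and

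$$D(-\alpha v_k)=2\alpha\|v_k\|^2-\alpha^2\|A_k^Tv_k\|^2\ge\alpha\|v_k\|^2,$$

$$M(\beta y^{sd})\le-\beta\|w\|^2+\tfrac12\beta^2\nu\|Z_k\|^2\|w\|^2\le-\tfrac12\beta\|w\|^2 .$$

The first line gives (5.1), which is trivial if $v_k=0$. By H.3 and H.4, $w=Z_k^Tg_k+O(\|v_k\|)$, so the second line gives

$$M(y)\le-\tfrac12\gamma_2\theta\delta\pi_k^2+O(\|v_k\|).$$

Expanding $N$ and using H.3 and H.4 again,

$$N=g_k^T(u+y)+h_k^T\mu+\tfrac12\big(y^TB_ky+(2y+u)^TB_ku+2\mu^TA_k^Tu\big)_+\le M(y)+h_k^T\mu+O(\|v_k\|).$$

If (3.3) applies, then $h_k^T\mu=-\varepsilon\|h_k\|$. If it does not, then $\|h_k\|=O(\|v_k\|)$, because $h_k$ is bounded. In both cases $h_k^T\mu\le-\varepsilon\|h_k\|+O(\|v_k\|)$, and (5.2) follows. □

The next lemma is the usual consequence of the penalty update.

**LEMMA 5.2.** *Assume H.1–4. In the linesearch form, $P_k(t)\le-t(|N_k|+\rho D_k)$ for $0<t\le1$.*

*Proof.* Since $D(\cdot)$ is concave and $D(0)=0$, both $pred(td_k)$ and $t\nabla\Phi(z_k;r_k)^Td_k$ are at most $t(N_k-r_kD_k)$. If $v_k\ne0$, then $r_kD_k\ge2(N_k)_++\rho D_k$ by (3.4). If $v_k=0$, then $D_k=0$, and $N_k\le0$ by (5.2). □

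By Lemma 5.1, $|N_k|+\rho D_k>0$ whenever $\sigma_k>0$. The backtracking is therefore finite at such an iterate.

## 6. Global convergence

In this section we prove the corrected form of [7, Theorem 6.2].

**THEOREM 6.1.** *Assume H.1–4. An infinite sequence generated by either form of the algorithm is not bounded away from stationarity; that is, (1.1) holds. More precisely:*

*(a) if $\{r_k\}$ is unbounded, then $\sigma_k\to0$ along the iterations at which $r_k>r_{k-1}$;*

*(b) if $\{r_k\}$ is bounded, then $\sigma_k\to0$.*

Fix $\sigma>0$ and let $S=\{k:\sigma_k\ge\sigma\}$. For (a) we must show that $r_k$ increases at only finitely many $k\in S$. For (b) we must show that $S$ is finite.

**6.1. Proof for the linesearch form.** Since $\delta_k\ge\delta_{\min}$, the sum $a\delta_k\pi_k^2+\varepsilon\|h_k\|$ is at least some $2\gamma>0$ on $S$. By (5.2), either $N_k\le-\gamma$ or $\|v_k\|\ge\gamma/C$. By (5.1), there is then $\eta>0$ such that

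$$N_k\le-\eta\quad\text{or}\quad D_k\ge\eta\qquad\text{for every }k\in S.\tag{6.1}$$

(a) By (5.2), $N_k$ is bounded above. Hence (3.4) and (6.1) show that $\hat r_k$ is bounded on $S$. At an increase we have $r_k=\hat r_k$, and $r_k\to\infty$. So only finitely many increases occur in $S$.

(b) Lemma 5.2 and (6.1) give $P_k(t)\le-\eta\min(1,\rho)\,t$ on $S$. The sequences $z_k$, $d_k$, $r_k$ and $d_k^TW_kd_k$ are bounded, and $\nabla\Phi$ is uniformly continuous on bounded sets. Hence $ared(td_k)$ and $P_k(t)$ both equal $t\nabla\Phi(z_k;r_k)^Td_k+o(t)$, uniformly in $k$. As $c_1<1$, there is $\bar t\in(0,1]$ such that (3.5) holds for all $k\in S$ and $t\le\bar t$. Thus $t_k\ge c_3\bar t$, and $ared_k$ is bounded above by a negative constant on $S$.

On the other hand, $ared_k\le0$ for all $k$, and the sums

$$\sum_{k=0}^{j}ared_k=\Phi(z_{j+1};r_j)-\Phi(z_0;r_0)-\sum_{k=1}^{j}(r_k-r_{k-1})\|h_k\|^2\tag{6.2}$$

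are bounded, because $r_k$ is bounded and nondecreasing. Therefore $S$ is finite. □

**6.2. Proof for the trust-region form.** This form is not analyzed in [7]. The same argument applies, but we must keep track of $\delta$. Note first that $pred\le-rD/2$ if $v_k\ne0$, and that $pred\le N\le0$ if $v_k=0$. So again $ared_k\le0$ for all $k$.

Let $k\in S$ and $E=\delta+\|h_k\|$. Since $\delta\le\delta_{\max}$ and one of $\pi_k$, $\|h_k\|$ is at least $\sigma/2$, there is a constant $\gamma>0$ with $a\delta\pi_k^2+\varepsilon\|h_k\|\ge2\gamma E$. Call a trial *tangential* if $C\|v_k\|\le\gamma E$, and *normal* otherwise.

For a tangential trial, (5.2) gives $N\le-\gamma E$, so $\hat r=\rho$. For a normal trial, (5.1) bounds $D$ below by a constant multiple of $\delta\|v_k\|$, while $N\le C\|v_k\|$. Hence there are constants $K,\eta>0$ such that

$$\hat r\le K/\delta,\qquad pred\le\begin{cases}-\eta E&\text{(tangential)},\\-\eta\,r\delta E&\text{(normal)}.\end{cases}\tag{6.3}$$

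Uniformly in $k$, we have $h(x_k+s)=h_k+A_k^Ts+o(\delta)$, the analogous expansion for $f$, and $s^TB_ks=O(\delta^2)$. Therefore

$$|ared-pred|\le\omega(\delta)\,\delta\,(1+rE),$$

where $\omega$ is independent of $k$ and $\omega(\delta)\to0$ as $\delta\to0$. A rejected trial has $ared-pred>(1-c_1)|pred|$, and so

$$(1-c_1)\eta<\begin{cases}\omega(\delta)(1+r\delta)&\text{(tangential)},\\ \omega(\delta)\big(1+1/(rE)\big)&\text{(normal)}.\end{cases}\tag{6.4}$$

(a) Let $r_{k-1}\ge K/\delta_{\min}$. By (6.3), the parameter stays equal to $r_{k-1}$ as long as $\delta\ge K/r_{k-1}$. To go below this radius, the search must reject a trial with $K\le r_{k-1}\delta\le K/c_3$. For that trial both factors multiplying $\omega(\delta)$ in (6.4) are at most $1+K/c_3+1/K$. This is impossible when $r_{k-1}$ is large, because $\delta$ is then small. Hence $r_k=r_{k-1}$ for all large $k\in S$.

(b) A tangential trial does not raise the parameter, so it has $r\le\sup_j r_j$. By (6.4), there is a constant $\bar\delta\in(0,\delta_{\min}]$ such that tangential trials with $\delta\le\bar\delta$ are accepted.

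Suppose the search goes below $c_3\bar\delta$. It has then rejected a normal trial with $\delta\ge c_3\bar\delta$, so $\|A_k\|\,\|h_k\|\ge\|v_k\|\ge\gamma c_3\bar\delta/C$. Thus $1/(rE)\le1/(\rho\|h_k\|)$ is bounded by a constant throughout this iteration. By (6.4), every trial below some fixed radius is accepted.

The accepted radii are therefore bounded away from zero on $S$. By (6.3), $ared_k$ is bounded above by a negative constant on $S$, and (6.2) shows that $S$ is finite. □

Combining the theorem with Lemma 2.1 gives the following.

**COROLLARY 6.1.** *Assume H.1–4, and let $Z_k$ be as in Lemma 2.1 (for instance, orthonormal bases). Then $\{x_k\}$ has a feasible accumulation point $x_*$ satisfying (2.1). If $\nabla h$ has constant rank near $x_*$, then $x_*$ is a KKT point.*

## 7. Counterexamples

In this section we show that the corrections are necessary. Each example satisfies GCH.1–7 as printed in [7], with orthonormal $Z_k$. The coordinates of $x$ are denoted by $\xi_i$, and the unit vectors by $e_i$.

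**EXAMPLE 7.1** (*H.1–4 hold, $r_k\to\infty$, and there is no KKT point*). Let the constants of the algorithm be arbitrary. On $\mathbb R^3$ take

$$f=-\xi_1,\qquad h=(\xi_1^2,\ b\,\xi_2),\qquad b=\varepsilon/20,\qquad B_k=0,\qquad\lambda_0=0 .$$

At every feasible point the range of $\nabla h$ is spanned by $e_2$, so no KKT point exists.

Choose $\theta\in(0,\frac12]$ with $1-\theta^2>\gamma_1$, and let $\zeta_k=\theta^k\zeta_0$. We claim that, for small $\zeta_0>0$,

$$x_k=\zeta_k\,(1,(-1)^k,0),\qquad u_k=x_{k+1}-x_k,\qquad y_k=0$$

is a run of either form. Here $Z_k=e_3$ and $y^{sd}=0$. Writing $\zeta=\zeta_k$ and $\pm=(-1)^k$,

$$h_k=(\zeta^2,\pm b\zeta),\qquad v_k=(2\zeta^3,\pm b^2\zeta,0),\qquad h_k+A_k^Tu_k=((2\theta-1)\zeta^2,\mp\theta b\zeta).$$

Thus $D_k=(1-\theta^2)b^2\zeta^2+O(\zeta^4)\ge\gamma_1\|h_k\|^2$, which gives (3.1). Hypothesis H.4 holds with $\kappa=2/b^2$.

Rule (3.3) applies and gives $\mu_k=(O(\zeta),\mp\varepsilon+O(\zeta^2))$. The signs alternate, so $\|\lambda_k\|\le2$ and the first component of $\lambda_k$ is $O(\zeta_0)$.

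The linearization error of $h$ is $((1-\theta)^2\zeta^2,0)$. Hence $ared-pred=O(\zeta_0\zeta^2)+O(r_k\zeta^4)$, while $pred\le-r_kD_k/2$. The full step is therefore always accepted, which proves the claim.

Finally, $d_k^TW_kd_k=2\mu_k^TA_k^Tu_k>0$, and both $\|h_k\|$ and $\|A_k^Tu_k\|$ are at most $2b\zeta$. So

$$N_k=Q_k\ge(1-\theta)\zeta+\lambda_k^TA_k^Tu_k+h_k^T\mu_k\ge\tfrac12\zeta-6b\zeta\ge\zeta/5 .$$

It follows that $r_k\ge2N_k/D_k\to\infty$. This refutes [7, Lemma 6.3] and the KKT reading of [7, Theorem 6.2].

**EXAMPLE 7.2** (*the bound along $y^{sd}$ is needed*). On $\mathbb R^3$ take $f=-\xi_1-\xi_2$, $h=\xi_3$ and $x_0=0$, with $\lambda_k,\mu_k,u_k$ all zero. Let $\zeta_k=2^{-k}\zeta_0$ with $\zeta_0>0$ small, and set

$$B_k=(2/\zeta_k)\,e_1e_1^T,\qquad y_k=\zeta_ke_2 .$$

Then $B_ky_k=0$ and $y^{sd}=e_1+e_2$. Condition (3.2) holds, because $M(\beta y^{sd})=-2\beta+\beta^2/\zeta_k\ge-\zeta_k=M(y_k)$. Every step is accepted, since $ared=pred=-\zeta_k$. The iterates converge, but $\sigma_k=\sqrt2$ for all $k$.

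**EXAMPLE 7.3** (*the bound on $\mu$ is needed in the linesearch form*). Let $\psi$ be a $C^1$ function with $\psi(2^{-j})=4^{-j}$ and $\psi'(2^{-j})=0$ for $j\ge0$. Cubic interpolation between these points, with $\psi=0$ on $(-\infty,0]$, provides one. On $\mathbb R^4$ take

$$f=\xi_1^2,\qquad h=(\xi_2+\xi_4^2,\ \psi(\xi_3)),\qquad B_k=0 .$$

Use the $\ell_\infty$ trust region, with $\tau_1=\tau_2=1$, radii in $[2,3]$, $\varepsilon=c_1=\gamma_1=\frac12$ and $\gamma_2=\frac14$. Let $j$ be large and $\zeta=4^{-j}$. We describe two iterations starting from $x=(1,\zeta,2^{-j},0)$ and $\lambda=0$. In both, rule (3.3) does not apply, $\mu$ is a least-squares multiplier, and the minimum in (3.2) is at least $-6$.

First take $u=-\zeta e_2$, $y=e_4-e_1$ and $\mu=(0,4/\zeta)$. Then $D=\zeta^2$, $M(y)=-2$ and $N=2$. So (3.1) and (3.2) hold, and $r\ge4/\zeta^2$. Moreover,

$$ared(td)=2t+t^2+r\big[(\zeta-t\zeta+t^2)^2-\zeta^2\big],$$

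which is positive for $t\ge\zeta$. The accepted $t$ is therefore less than $\zeta$, and the new multiplier $\lambda=(0,4t/\zeta)$ has norm at most $4$.

Next let $s$ lead from the new point $(1-t,\zeta-t\zeta,2^{-j},t)$ to $(-1,\zeta/4,2^{-j-1},0)$. Take $u=(s_2+2ts_4)e_2$, $y=s-u$ and $\mu=-\lambda$. Then $A_k^Ty=0$ and, as $j\to\infty$,

$$D=\big(\tfrac{15}{16}+o(1)\big)\zeta^2,\qquad M(y)=-4+o(1).$$

The maximum in (3.1) is at most $(1+o(1))\zeta^2$, so (3.1) and (3.2) hold. Also

$$pred=-4+o(1)-\big(\tfrac{15}{16}+o(1)\big)r\zeta^2,\qquad ared=o(1)-\big(\tfrac{15}{8}+o(1)\big)r\zeta^2 .$$

Since $r\zeta^2\ge4$, the full step is accepted.

Up to the sign of $\xi_1$, we are back in the initial situation with $j+1$ in place of $j$. Repeating gives a run with bounded $(x_k,\lambda_k)$ that satisfies H.1, H.3 and H.4. Along it, $\sigma_k\ge2|\xi_1|\ge1$ for all $k$.

## 8. Concluding Remarks

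Under H.1–4, the limit (1.1) for $HYBEQ$ follows from inequality (5.2). Away from stationarity, either the Lagrangian model or the linearized infeasibility decreases by a definite amount. This bounds the penalty update and, if the parameter stays bounded, the number of such iterations.

The stronger assertions of [7], that the penalty parameter is always bounded and that a KKT accumulation point always exists, cannot be proved because they fail in Example 7.1. We have not examined the local convergence rate in [7, Section 7].
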